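# Subsampling Noise Counts: The Critical Batch Size and the Optimal Gradient Variance in Differentially Private Stochastic Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether differentially private stochastic gradient descent (DP-SGD) has to pay for both subsampling noise and injected Gaussian noise. In the standard algorithm their variances add, and only the second is credited to the privacy guarantee, so a larger batch is asymptotically always better. We prove that the subsampling noise can be credited in full, with worst-case privacy and no assumption on the data or the dimension. We first construct a random reweighting of a minibatch that turns its noise into part of a prescribed Gaussian, up to an exponentially small total variation error. We then show that a minibatch algorithm can reproduce the distribution of the entire trajectory of full-batch private gradient descent. The critical batch size for this is the point where the largest eigenvalue of the subsampling covariance equals the full-batch noise variance. It is optimal for each collection of gradients up to order and signs, including the leading constant. Below the critical batch size, the total gradient variance in each eigendirection can be reduced from the sum of the two variances to their maximum, which is also optimal. The sharp statements require only that the squared noise multiplier is large compared with the logarithm of the problem size.

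## 1 Introduction

Private training of large models relies on DP-SGD (Abadi et al., 2016), which in practice works best with very large batches. Räisä et al. (2024) explained this with a variance decomposition. Let $q$ be the subsampling rate, and let $\tau^2$ be the noise variance that full-batch private gradient descent (DP-GD) needs for the target privacy level. As the number of steps $T$ grows, the covariance of a DP-SGD gradient behaves like

$$\Gamma_q+\tau^2I,\qquad \Gamma_q=\frac{1-q}{q}\sum_{i=1}^N g_ig_i^\top , \tag{1}$$

where the $g_i$ are the clipped per-example gradients. The second term does not depend on $q$, and the first vanishes only at $q=1$. Every saving in compute is therefore paid for in gradient quality.

This describes one estimator, the rescaled batch sum with independent noise. We study how much of the trade-off is unavoidable. The subsampling noise is random and hidden from the adversary, so one would like it to replace some of the injected noise. There are two obstacles. Its covariance depends on the private data. It is also far from Gaussian when the batch is smaller than the dimension, since the batch sum then lies in the span of the sampled gradients.

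We overcome both obstacles and make the following contributions:

1. In Sections 3 and 4, we construct an estimator from a Poisson batch that is exponentially close in total variation to $\mathcal N(\sum_i g_i,\Sigma)$. The target $\Sigma$ must dominate $\Gamma_q$ with some slack and be large compared with a single rescaled gradient. The error does not depend on the dimension.

2. In Section 5, we simulate DP-GD on every dataset and every loss. With $\lambda=\|\sum_i g_ig_i^\top\|$, a step reads an expected fraction
$$(1+o(1))\,\frac{\lambda}{\lambda+\tau^2}$$
of the data, provided that this fraction is large compared with $\sqrt{\ln(NT)}/\tau$. We show that no algorithm can read asymptotically less. Larger batches therefore give no further gain towards the utility or the privacy of DP-GD.

3. In Section 6, we treat every rate with $q^2T\gg\ln(NT)$. We replace the sum in (1) by the spectral maximum $\Gamma_q\vee\tau^2I$, at asymptotically the same worst-case privacy, and prove a matching lower bound for unbiased estimators.

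### 1.1 Related Work

Räisä et al. (2024, Theorem 5.2) prove that the subsampled Gaussian mechanism approaches the Gaussian mechanism in total variation, for a single scalar record at a fixed rate. We take from them the idea of comparing the mechanisms themselves. Their conjecture on the single-step effective noise was proved by Kalinin (2024). Central limit theorems for privacy (Sommer et al., 2019; Dong et al., 2022) compare only privacy losses, and work on better sampling schemes (Dong & Özgür, 2026) keeps the noise additive.

Hyland & Tople (2019) study empirically whether the randomness of SGD provides privacy. Dörmann et al. (2021) observe that the two kinds of noise affect utility alike while only one is accounted for, and recommend large batches for this reason. Our results show how to account for both.

Subtracting an estimated gradient covariance from the injected noise is an established idea in stochastic gradient MCMC (Ahn et al., 2012; Ma et al., 2015), and a scalar version appears in private MCMC (Heikkilä et al., 2019). Das et al. (2023) compare such covariance-corrected trajectories with full-gradient ones, with errors polynomial in the step size, batch size and dimension. Privacy calls for errors below $\delta$, which is typically less than $1/N$.

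Chen et al. (2026) obtain high-accuracy samplers from stochastic gradients by rejection sampling. Their bounds depend on the norm of the gradient noise. For our Gaussian target they contain a term of order $N^2/\tau^2$, which exceeds the full batch whenever $\tau^2<N$. Our leading term is at most $N\lambda/\tau^2$, with no logarithmic factor, and $\lambda$ can be as small as $1$ for unit gradients.

Exponentially accurate transformations between statistical models through nearly positive signed kernels are developed by Ma & Wu (2015) and Lou et al. (2024). We also start from a signed measure. We represent it with a stopped Brownian motion, in the spirit of Skorokhod embedding. Our lower bounds adapt the arguments of Wolfowitz (1947) for sequential estimation and Godambe & Joshi (1965) for survey sampling.

## 2 Background

### 2.1 Differential Privacy

Two datasets are neighbours if one is obtained from the other by adding a record. All datasets have at most $N$ records. Following Räisä et al. (2024), we write $\mathrm{AO}(\epsilon)$ for the *accounting oracle* of a mechanism, the least $\delta$ for which it is $(\epsilon,\delta)$-DP. In terms of the output densities $f_x$,

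$$\mathrm{AO}(\epsilon)=\sup_{x\sim x'}\int (f_x-e^\epsilon f_{x'})_+=\sup_{x\sim x'}\mathbb E_x\,(1-e^{\epsilon-L})_+,\qquad L=\ln\frac{f_x}{f_{x'}}. \tag{2}$$

An adaptive composition of $T$ Gaussian mechanisms with sensitivity $1$ and variance $\tau^2$ is $\mu$-Gaussian DP ($\mu$-GDP) with $\mu=\sqrt T/\tau$ (Dong et al., 2022). This means that

$$\mathrm{AO}(\epsilon)\le\delta_\mu(\epsilon):=\Phi(-\epsilon/\mu+\mu/2)-e^\epsilon\Phi(-\epsilon/\mu-\mu/2).$$

We call a sequence of mechanisms *asymptotically $\mu$-GDP* if $\limsup \mathrm{AO}(\epsilon)\le\delta_\mu(\epsilon)$ for every $\epsilon>0$.

### 2.2 Differentially Private SGD

In each step, record $i$ has a clipped gradient $g_i\in\mathbb R^d$ with $\|g_i\|\le1$. It may depend arbitrarily on that record and on the earlier outputs. Smaller datasets are padded with zero gradients. We write

$$G=\sum_{i=1}^N g_i,\qquad S=\sum_{i=1}^N g_ig_i^\top,\qquad \Gamma_q=\frac{1-q}{q}S .$$

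DP-GD releases a draw from $\mathcal N(G,\tau^2I)$. A *Poisson batch* $\mathcal B$ of rate $q$ contains each record independently with probability $q$. DP-SGD with noise multiplier $\sigma$ releases $q^{-1}(\sum_{i\in\mathcal B}g_i+\mathcal N(0,\sigma^2I))$. For fixed $q,\epsilon,\delta$, the least admissible multiplier is $(1+o(1))q\tau$ as $T\to\infty$ (Räisä et al., 2024, Corollary 5.4), which gives (1).

### 2.3 Total Variation Distance and Matrix Concentration

**Lemma 2.1.** *Suppose that on every dataset and in each of $T$ steps, conditionally on the whole past, the output of $\mathcal M$ is within total variation distance $\beta/T$ of the output that $\mathcal M'$ gives after the same earlier outputs. Then their trajectories are within distance $\beta$, and $\mathrm{AO}_{\mathcal M}(\epsilon)\le \mathrm{AO}_{\mathcal M'}(\epsilon)+(1+e^\epsilon)\beta$.*

*Proof.* Couple the runs optimally in each step until they first differ, and take a union bound. The second claim is Lemma 3.4 of Räisä et al. (2024). ∎

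For symmetric matrices, $\preceq$ is the semidefinite order and $\|\cdot\|$ is the operator norm. The matrix $A\vee rI=\frac12(A+rI+|A-rI|)$ is $A$ with all eigenvalues below $r$ raised to $r$.

**Lemma 2.2** (Tropp, 2012, Lemma 3.4). *For independent random symmetric matrices $A_i$ with finite $\mathbb E e^{A_i}$,*
$$\mathbb E\operatorname{tr}\exp\Big(\sum_iA_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\ln\mathbb Ee^{A_i}\Big).$$

We combine this with $\ln A\preceq A-I$ and the monotonicity of $\operatorname{tr}\exp$. We always apply it on the span of the gradients, which has dimension at most $N$.

## 3 First-Passage Weights

We begin with one record in one dimension. The record should shift $\mathcal N(0,t)$ to $\mathcal N(1,t)$, but it is seen only with probability $q$. When it is seen, we would like to draw from the signed measure $q^{-1}(\mathcal N(1,t)-(1-q)\mathcal N(0,t))$. We show that this is nearly a mixture of Gaussians with variances below $t$, and that the mixing distribution can be chosen *independently of $t$*. The latter property lets all the records share one Gaussian noise vector.

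Fix $q\in(0,1)$ and $\gamma\in(0,\frac12]$, and set

$$c=\gamma q,\qquad a=\frac1{1-(1-q)e^c}.$$

Since $e^{-c}\ge1-c>1-q$, we have $a>1$ and

$$a-1=a(1-q)e^c=\frac{1-q}{e^{-c}-1+q}\le\frac{1-q}{q(1-\gamma)},\qquad (a-1)c\le\frac{\gamma}{1-\gamma}\le1. \tag{3}$$

Let $\zeta_x$ be the first time that a standard Brownian motion started at $x<a$ meets the line $t\mapsto a-ct$. It has the inverse Gaussian density $f_{a-x}$ (Karatzas & Shreve, 1991, Section 3.5.C), where

$$f_h(t)=\frac{h}{\sqrt{2\pi t^3}}\exp\Big(-\frac{(h-ct)^2}{2t}\Big),\qquad t>0.$$

This density has mean $h/c$ and variance $h/c^3$, and $\int e^{c^2t/2}f_h(t)\,dt=e^{hc}$. By the first identity in (3),

$$w(t):=\frac{f_{a-1}(t)-(1-q)f_a(t)}{q}=\frac{f_{a-1}(t)}{q}\Big(1-e^{-(2a-1)/(2t)}\Big). \tag{4}$$

Thus $w$ is nonnegative and integrates to one.

**Definition 3.1.** Let $b\sim\mathrm{Bernoulli}(q)$ and $W\sim w$ be independent. The *first-passage weights* with parameters $(q,\gamma)$ are
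$$X=b\,(a-cW),\qquad V=b\,W .$$
For $q=1$ we set $X=1$ and $V=0$.

By (4), the pair can be generated by drawing $W$ from $f_{a-1}$ and setting $b=1$ with probability $1-e^{-(2a-1)/(2W)}$. The next two lemmas are trivial for $q=1$. Define

$$J(\gamma)=\int_0^\gamma\frac{u}{1-u}\,e^{u/(1-u)}\,du=(1-\gamma)e^{\gamma/(1-\gamma)}-1 .$$

The inequality $e^{-y}\ge1-y$ at $y=u/(1-u)$ gives

$$J'(u)\le\frac{u}{1-2u}\qquad\text{for }0\le u<\tfrac12. \tag{5}$$

**Lemma 3.2.** *We have $\mathbb EX=1$, $\operatorname{Var}X=\mathbb EV$ and $\mathbb Ee^{c^2V/2}-1\le q(1-q)J(\gamma)$.*

*Proof.* By (4), $\mathbb E[b\,\varphi(W)]=\mathbb E\varphi(\zeta_1)-(1-q)\mathbb E\varphi(\zeta_0)$ for integrable $\varphi$. The moments of $f_h$ give $\mathbb E(a-c\zeta_x)=x$ and $\mathbb E[(a-c\zeta_x)^2-\zeta_x]=x^2$. Hence $\mathbb EX=1$ and $\mathbb E[X^2-V]=1$, which proves the first two claims. In the same way,

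$$\mathbb Ee^{c^2V/2}-1=e^{(a-1)c}-(1-q)e^{ac}-q=\frac{e^{(a-1)c}}{a}-q .$$

Regard the right side as a function of $c$, with $q$ fixed. It vanishes at $c=0$. Since $da/dc=a(a-1)$, its derivative is $c(a-1)e^{(a-1)c}$. By (3), this derivative is at most $(1-q)J'(u)$ at $c=uq$. Integrating over $c\in[0,\gamma q]$ proves the last claim. ∎

**Lemma 3.3.** *For every $t>0$ there is a nonnegative measure $R$ of mass at most $e^{1-c^2t/2}$ such that, as measures on $\mathbb R$,*
$$\mathcal N(1,t)\le\mathbb E\big[\mathbf 1\{V<t\}\,\mathcal N(X,t-V)\big]+R .$$

*Proof.* Let $R_x$ be the law at time $t$ of Brownian motion started at $x$, restricted to the event $\zeta_x\ge t$. The strong Markov property gives

$$\mathcal N(x,t)=\int_0^tf_{a-x}(s)\,\mathcal N(a-cs,t-s)\,ds+R_x .$$

By (4), the expectation in the lemma therefore equals

$$(1-q)\mathcal N(0,t)+\big(\mathcal N(1,t)-R_1\big)-(1-q)\big(\mathcal N(0,t)-R_0\big)=\mathcal N(1,t)-R_1+(1-q)R_0 .$$

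Take $R=R_1$. Its mass is $\Pr(\zeta_1\ge t)\le e^{(a-1)c-c^2t/2}\le e^{1-c^2t/2}$, by Markov's inequality and (3). ∎

## 4 The Compensated Subsampled Gaussian Mechanism

Each sampled gradient now receives a random weight, and removes a matching amount of Gaussian noise along its own direction. We allow a separate rate for each record.

**Definition 4.1.** Fix rates $q_i\in(0,1]$, a matrix $\Sigma\succ0$ and $\gamma\in(0,\frac12]$. Draw independent first-passage weights $(X_i,V_i)$ with parameters $(q_i,\gamma)$, and let $M=\sum_iV_ig_ig_i^\top$. The *compensated mechanism* outputs

$$Y=\sum_iX_ig_i+\mathcal N\big(0,\ \Sigma-\mathbf 1\{M\prec\Sigma\}\,M\big).$$

Only gradients with $b_i=1$ are evaluated, so the mechanism reads an ordinary Poisson batch. It is exactly unbiased by Lemma 3.2.

**Theorem 4.2.** *Let $\sigma>0$ and $\rho\in[0,1)$. Suppose that*

$$\sum_i\frac{1-q_i}{q_i}g_ig_i^\top\preceq\rho\,\Sigma\qquad\text{and}\qquad g_i^\top\Sigma^{-1}g_i\le\frac{q_i^2}{\sigma^2}\quad\text{for all }i .$$

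*Let $\kappa=\gamma^2/2-\rho J(\gamma)$. Then $\Pr(M\not\prec\Sigma)\le Ne^{-\kappa\sigma^2}$ and*

$$\mathrm{TV}\big(Y,\ \mathcal N(G,\Sigma)\big)\le3N^2e^{-\kappa\sigma^2}.$$

*The choice $\gamma=(1-\rho)/2$ gives $\kappa\ge(1-\rho)^3/24$.*

For equal rates and $\Sigma=\tau^2I$, we can take $\sigma=q\tau$, the asymptotic noise multiplier of DP-SGD.

*Proof.* After multiplying all vectors by $\Sigma^{-1/2}$, we may assume $\Sigma=I$. We discard zero gradients. Let $c_i=\gamma q_i$ and $\theta=\gamma^2\sigma^2/2$, so that $\theta\|g_i\|^2\le c_i^2/2$.

We first bound $M$. By Lemma 3.2 and the convexity of $s\mapsto\mathbb Ee^{sV_i}-1$, which vanishes at zero,

$$\mathbb Ee^{\theta V_ig_ig_i^\top}-I=\frac{\mathbb Ee^{\theta\|g_i\|^2V_i}-1}{\|g_i\|^2}\,g_ig_i^\top\preceq\sigma^2J(\gamma)\,\frac{1-q_i}{q_i}\,g_ig_i^\top .$$

Lemma 2.2 gives $\mathbb Ee^{\theta\|M\|}\le Ne^{\sigma^2\rho J(\gamma)}$, that is,

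$$\mathbb Ee^{-\theta(1-\|M\|)}\le Ne^{-\kappa\sigma^2}. \tag{6}$$

The bound on $\Pr(M\not\prec I)$ follows from Markov's inequality.

Next we replace the gradients by their weighted versions one at a time. Define

$$M_k=\sum_{i\le k}V_ig_ig_i^\top,\qquad G_k=\sum_{i\le k}X_ig_i+\sum_{i>k}g_i,\qquad H_k=\mathbb E\big[\mathbf 1\{M_k\prec I\}\,\mathcal N(G_k,I-M_k)\big].$$

Then $H_0=\mathcal N(G,I)$, and the measure $H_N$ is dominated by the law of $Y$.

Condition on the first $k-1$ pairs of weights, and suppose that $A=I-M_{k-1}\succ0$. Let $t=1/(g_k^\top A^{-1}g_k)$. The matrix $A-vg_kg_k^\top$ is positive definite exactly when $v<t$, and is positive semidefinite at $v=t$. The Markov kernel

$$y\mapsto\mathcal N\big(G_{k-1}+(y-1)g_k,\ A-tg_kg_k^\top\big)$$

maps $\mathcal N(x,t-v)$ to $\mathcal N(G_{k-1}+(x-1)g_k,\ A-vg_kg_k^\top)$. Applying it to both sides of Lemma 3.3 gives

$$\mathcal N(G_{k-1},I-M_{k-1})\le\mathbb E_{X_k,V_k}\big[\mathbf 1\{M_k\prec I\}\,\mathcal N(G_k,I-M_k)\big]+R,$$

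where $R$ has mass at most $e^{1-c_k^2t/2}$. Since $t\ge(1-\|M_{k-1}\|)/\|g_k\|^2$,

$$c_k^2t/2\ge\theta(1-\|M_{k-1}\|)\ge\theta(1-\|M\|).$$

Taking expectations and using (6), we find that $H_{k-1}$ is at most $H_k$ plus a measure of mass $eNe^{-\kappa\sigma^2}$. Summing over $k$ shows that $H_0(E)\le\Pr(Y\in E)+eN^2e^{-\kappa\sigma^2}$ for every measurable $E$. This is the total variation bound.

Finally, for $\gamma=(1-\rho)/2$, inequality (5) gives

$$\kappa\ge\int_0^\gamma u\,\frac{1-\rho-2u}{1-2u}\,du\ge\int_0^\gamma u(1-\rho-2u)\,du=\frac{(1-\rho)^3}{24}.\qquad∎$$

The bound is informative at ordinary problem sizes. Take $N=50\,000$, $T=2500$ and $\tau=200$, so that $\mu=1/4$, and suppose that $\|S\|\le N/50$ in every step. With $q=1/7$ and $\gamma=1/2$, we have $\rho=0.15$ and $\kappa\sigma^2>58$. The whole run is then within total variation distance $10^{-11}$ of DP-GD, in any dimension, and uses one seventh of its gradient evaluations.

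## 5 The Critical Batch Size

The condition $\Gamma_q\prec\tau^2I$ holds exactly when $q>q^*(\|S\|)$, where

$$q^*(\lambda)=\frac{\lambda}{\lambda+\tau^2}.$$

A privacy guarantee cannot rest on an assumed value of $\|S\|$. We therefore estimate $S$ from an independent Poisson *pilot batch* $\mathcal P$ of rate $p$, by $\hat S=p^{-1}\sum_{i\in\mathcal P}g_ig_i^\top$.

**Lemma 5.1.** *For $\eta\in(0,1]$ and $\ell,r>0$:*

1. *$(1-\eta)S\preceq\hat S+\frac{\ell}{2\eta p}I$, except with probability $Ne^{-\ell}$;*
2. *$\mathbb E\|\hat S\|\le(1+\eta)\|S\|+\frac{\ln N}{\eta p}$;*
3. *$\mathbb E[\hat S\vee rI]\preceq\big(1+\frac1{2\sqrt{pr}}\big)(S\vee rI)$.*

*Proof.* See Appendix A.1. ∎

The algorithms below have a slack $\eta\in(0,\frac18]$ and an error tolerance $\beta\in(0,1)$. We set

$$\ell=\ln\frac{4N^3T}{\beta},\qquad q_0=\frac1\tau\sqrt{\frac{24\,\ell}{\eta^3}} . \tag{7}$$

We will use the inequality

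$$\frac{1+10\eta/9}{(1-\eta)^2}\le1+4\eta . \tag{8}$$

It holds at $\eta=0$ and $\eta=\frac18$, and hence in between by convexity.

**Theorem 5.2.** *There is an algorithm whose $T$-step trajectory is within total variation distance $\beta$ of that of DP-GD, for every dataset, loss and dimension. In particular, $\mathrm{AO}(\epsilon)\le\delta_\mu(\epsilon)+(1+e^\epsilon)\beta$ for all $\epsilon\ge0$. In a step with $\|S\|=\lambda$, its expected number of gradient evaluations is at most*

$$N\big[(1+4\eta)\,q^*(\lambda)+3q_0\big].$$

*Proof.* If $q_0\ge1$, run DP-GD. Otherwise, in each step draw a pilot batch of rate $q_0$ and set

$$\hat\lambda=\frac1{(1-\eta)^2}\Big(\|\hat S\|+\frac{\ell}{2\eta q_0}\Big),\qquad q=\max\{q^*(\hat\lambda),q_0\}.$$

Run the compensated mechanism on a fresh batch of rate $q$, with $\Sigma=\tau^2I$ and $\gamma=\eta/2$.

Except with probability $Ne^{-\ell}$, Lemma 5.1 gives $\lambda\le(1-\eta)\hat\lambda$. Since $(1-q)/q\le\tau^2/\hat\lambda$, we then have $\Gamma_q\preceq(1-\eta)\tau^2I$. Conditionally on such a pilot batch, Theorem 4.2 applies with $\rho=1-\eta$ and $\sigma=q\tau$, and $\kappa\sigma^2\ge\ell$ by (7). The error of the step is at most $4N^2e^{-\ell}\le\beta/T$, so Lemma 2.1 gives the first two claims.

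For the cost, Lemma 5.1, (7) and (8) give

$$\mathbb E\hat\lambda\le(1+4\eta)\lambda+\frac{2\ell}{\eta q_0}\le(1+4\eta)\lambda+q_0\tau^2 .$$

The function $q^*$ is increasing and concave, vanishes at zero, and has slope at most $\tau^{-2}$. Hence $\mathbb Eq^*(\hat\lambda)\le(1+4\eta)q^*(\lambda)+q_0$. The maximum with $q_0$ and the pilot batch each add at most $q_0$. ∎

If $\|S\|\le\Lambda$ throughout training, the expected total cost is at most

$$(1+4\eta)\mu^2\Lambda+15\mu\sqrt{T\ell/\eta^3}$$

epochs, compared with $T$ epochs for DP-GD.

Standard DP-SGD needs polynomially larger batches to imitate DP-GD. Suppose that the gradients are the same in every step and that $\sigma=q\tau\ge1$. Along the top eigenvector of $S$, a DP-SGD gradient has variance $\tau^2+\|\Gamma_q\|$ and fourth cumulant at most $\|\Gamma_q\|/q^2$, so its kurtosis is at most $4$. By Chebyshev's inequality, the empirical variance distinguishes the run from DP-GD whenever $\sqrt T\|\Gamma_q\|/\tau^2\to\infty$. To avoid this, the odds $q/(1-q)$ must exceed the critical odds $\lambda/\tau^2$ by a factor of order $\sqrt T$.

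We next show that both terms in Theorem 5.2 are needed. A *reader* is any randomised algorithm that evaluates gradients one at a time, choosing adaptively which to evaluate and when to stop. Its *error* on an input is the total variation distance from its output to $\mathcal N(G,\tau^2I)$.

**Theorem 5.3.**

1. *Take any sequence of instances $(g_1,\dots,g_N,\tau)$ with $\tau^2q^*(\lambda)^2/\ln(2N)\to\infty$, where $\lambda=\|S\|$. Suppose that a reader has error $o(1)$, uniformly over the inputs obtained by reordering these gradients and flipping their signs. Then, on average over those inputs, it evaluates at least $(1-o(1))Nq^*(\lambda)$ gradients.*

2. *Suppose that a reader has error at most $\beta$ on all inputs with at most one nonzero gradient. Then, for every integer $1\le k\le d$, its expected number of evaluations on the zero input is at least*
$$N\Big(1-e^{-\sqrt{2k/\pi}/\tau}-2^k\beta\Big).$$

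*Proof.* For the first part, we give the signs a small bias along the top eigenvector of $S$. The target distribution reveals this bias, so the reader must collect enough information to reveal it too. For the second, we hide a single gradient in a position that is rarely read. The details are in Appendix A.2. ∎

The first part matches the leading term of Theorem 5.2, with its constant. In the second, suppose that $\tau\ge1$, $\beta\le(8N\tau)^{-2}$ and $d\ge\log_2(1/\beta)$. Taking $k=\lfloor\frac12\log_2(1/\beta)\rfloor$ gives a lower bound of order $N\min\{1,\sqrt{\ln(1/\beta)}/\tau\}$. For a single step and fixed $\eta$, this is the order of $N\min\{1,q_0\}$.

## 6 Total Gradient Variance at a Fixed Subsampling Rate

We now fix $q$ in advance, possibly below the critical rate. Some eigenvalues of $\Gamma_q$ may then exceed $\tau^2$, and we enlarge the target covariance in those directions only.

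In each step, draw a pilot batch of rate $p=\eta q$ and set

$$\hat\Gamma=\frac{1-q}{q}\hat S,\qquad \Sigma=\frac{(\hat\Gamma\vee\tau^2I)+\eta\tau^2I}{(1-\eta)^2}. \tag{9}$$

Then run the compensated mechanism on a fresh batch of rate $q$, with this $\Sigma$ and $\gamma=\eta/2$. The target covariance now depends on the data, and the privacy analysis has to account for this.

**Theorem 6.1.** *Let $q\in[q_0,1)$ and $\mu=\sqrt T/\tau$. For every dataset, loss and dimension, the algorithm above has the following properties.*

1. *In each step, conditionally on the past, $\mathbb EY=G$ and*
$$\operatorname{Cov}(Y)\preceq(1+5\eta)\,(\Gamma_q\vee\tau^2I).$$

2. *For every $\epsilon\ge0$, with $\bar\epsilon=\epsilon+(1+\mu^2)\sqrt\eta$, the $T$-step trajectory satisfies*
$$\mathrm{AO}(\bar\epsilon)\le\delta_\mu(\epsilon)+(2+e^{\bar\epsilon})\beta .$$

*Proof.* By Theorem 4.2, each step is close to the sum of a DP-GD step and a zero-mean Gaussian with covariance $\Sigma-\tau^2I$. One record changes this covariance only slightly in Frobenius norm, and only when it is in the pilot batch. The second summand therefore has a privacy cost of lower order. The complete proof is in Appendix A.3. ∎

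**Corollary 6.2.** *Fix $\mu>0$, let $\tau^2=T/\mu^2$, and let $N$, $d$ and $q$ depend on $T$ in any way such that $q^2T/\ln(NT)\to\infty$. There is an unbiased gradient estimator that reads one Poisson batch of rate $q$, has an asymptotically $\mu$-GDP $T$-fold adaptive composition, and satisfies*

$$\operatorname{Cov}(Y)\preceq(1+o(1))\,(\Gamma_q\vee\tau^2I)$$

*uniformly over datasets.*

*Proof.* For $q=1$ use DP-GD. Otherwise choose $q'\in(0,1)$ with $(1-q')(1-\eta q')=1-q$. The union of independent batches of rates $q'$ and $\eta q'$ is a Poisson batch of rate $q$, so both can be drawn from the given batch. We have $q'\ge q/(1+\eta)$ and $\Gamma_{q'}\preceq\frac{1+\eta}{1-\eta}\Gamma_q$, and both matrices are multiples of $S$. Apply Theorem 6.1 at rate $q'$ with $\beta=1/T$, letting $\eta\to0$ slowly enough that $q'\ge q_0$. ∎

Since $\delta_\mu(\epsilon)$ is continuous and strictly increasing in $\mu$, a fixed $(\epsilon,\delta)$ target is met exactly after multiplying $\tau$ by $1+o(1)$. The next theorem shows that the maximum cannot be improved.

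**Theorem 6.3.** *Fix $\mu>0$ and let $\tau^2=T/\mu^2$. Consider estimators that read only a Poisson batch of rate $q$, are unbiased on all datasets, and have an asymptotically $\mu$-GDP $T$-fold composition. Take any collection of fewer than $N$ gradients and any unit vector $u$, where all of these may depend on $T$. Then*

$$\operatorname{Var}\langle u,Y\rangle\ge(1-o(1))\max\{u^\top\Gamma_qu,\ \tau^2\}$$

*on some input obtained from this collection either by flipping signs or by adding the gradient $u$.*

*Proof.* The first term follows by averaging over signs, and the second from the Hellinger distance between the outputs on neighbouring datasets. See Appendix A.4. ∎

Let $u$ be an eigenvector of $\Gamma_q$. Flipping signs leaves $\Gamma_q$ unchanged, and adding $u$ raises its eigenvalue by at most $1/q$, which is $o(\tau^2)$ in the regime of Corollary 6.2. The upper and lower bounds therefore agree in every eigendirection.

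**Limitations.** We measure cost in gradient evaluations. With $B$ gradients read, generating the noise through their Gram matrix takes a further $O(B^2d+B^3)$ operations and requires keeping them in memory. The batches and weights must remain secret, as must the data-dependent batch size in Theorem 5.2. Our results need a noise multiplier of at least order $\sqrt\ell$, so they do not cover training with $\sigma\approx1$. We have not optimised the constants, and we do not know whether the power $\eta^{-3}$ in (7) is necessary. Theorem 5.3 concerns one step and does not exclude savings from reusing gradients across steps. We have not run training experiments.

## 7 Discussion

Theorem 5.2 controls the distribution of the whole trajectory, so every probability bound for DP-GD transfers to the minibatch algorithm with an additive error $\beta$. This includes high-probability convergence and generalisation bounds. By Lemma 2.1 it also includes group privacy, other neighbourhood relations and last-iterate privacy bounds, with $\delta$ increased by $(1+e^\epsilon)\beta$. None of these needs a separate analysis of subsampling.

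The same argument separates the design of the sampler from the privacy analysis. The rates $q_i$ in Theorem 4.2 may depend on the entire private dataset. As long as the two conditions of that theorem hold with $\Sigma=\tau^2I$, the output is close to the same Gaussian.

Control variates can be used just as freely. Suppose that the sum of some vectors $h_i$ is available without noise and that $\|g_i-h_i\|\le r$. For example, the $h_i$ may be the gradients of a smooth loss at an earlier iterate. Apply Theorem 5.2 to the vectors $(g_i-h_i)/r$ with noise level $\tau/r$, multiply the output by $r$, and add $\sum_ih_i$. This still simulates DP-GD. In the cost, $\lambda$ becomes the top eigenvalue for the residuals $g_i-h_i$, and $q_0$ becomes $rq_0$.

## 8 Conclusion

We determined how the batch size limits the quality of a private gradient when the noise multiplier is large. Above the critical rate $\lambda/(\lambda+\tau^2)$, a minibatch step can be made statistically indistinguishable from a full-batch step, and below it this is impossible. At a fixed rate, the best variance of an unbiased estimator in each eigendirection is the larger of the subsampling variance and the full-batch noise variance. The benefit of large batches explained by Räisä et al. (2024) is thus unavoidable up to the critical batch size. Beyond that size it comes from adding independent noise to the batch sum, and the compensated mechanism obtains the same benefit without the additional gradient evaluations.

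## A Missing Proofs

### A.1 Proof of Lemma 5.1

Let $b_i$ indicate membership of the pilot batch. For real $s$ and $y\in[0,1]$, convexity gives $e^{sy}-1\le y(e^s-1)$. Hence

$$\ln\mathbb Ee^{sb_ig_ig_i^\top}\preceq p(e^s-1)g_ig_i^\top .$$

For the first claim take $s=-2\eta$, so that $e^s-1\le-2\eta(1-\eta)$. Lemma 2.2, with the additional deterministic summand $2\eta p(1-\eta)S$, gives

$$\mathbb E\operatorname{tr}\exp\big(2\eta p\,((1-\eta)S-\hat S)\big)\le N .$$

The claim follows from Markov's inequality.

For the second take $s=\eta$, so that $e^s-1\le\eta(1+\eta)$. Then $\mathbb Ee^{\eta p\|\hat S\|}\le Ne^{\eta(1+\eta)p\|S\|}$, and the claim follows from Jensen's inequality.

For the third, note that $\mathbb E\hat S=S$ and

$$\mathbb E(\hat S-S)^2=\frac{1-p}p\sum_i\|g_i\|^2g_ig_i^\top\preceq S/p .$$

Every random symmetric matrix $A$ satisfies $(\mathbb E|A|)^2\preceq\mathbb EA^2$, and the square root is operator monotone. Therefore

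$$\mathbb E|\hat S-rI|\preceq\big((S-rI)^2+S/p\big)^{1/2}\preceq|S-rI|+(S/p)^{1/2}\preceq|S-rI|+\frac{S\vee rI}{\sqrt{pr}} .$$

The last two steps are scalar inequalities for the eigenvalues of $S$. Substituting into $\hat S\vee rI=\frac12(\hat S+rI+|\hat S-rI|)$ completes the proof. ∎

### A.2 Proof of Theorem 5.3

We may assume that the reader never evaluates the same position twice.

**Part 1.** Write $q^*=q^*(\lambda)$. Let $u$ be a top unit eigenvector of $S$ and let $a_j=\langle u,g_j\rangle$, so that $|a_j|\le1$ and $\sum_ja_j^2=\lambda$. Set

$$\vartheta=\frac{\sqrt{\lambda+\tau^2}}{\lambda},\qquad\text{so that}\qquad\vartheta^2=\frac1{\lambda q^*}\le\frac1{(\tau q^*)^2}.$$

The hypothesis gives $\vartheta^2\ln(2N)\to0$. In particular, $\vartheta\to0$ and $\lambda\to\infty$.

Present the vectors $s_jg_j$ in uniformly random order, with independent signs $s_j$. Under $P_0$ the signs have mean zero, and under $P_1$ the sign $s_j$ has mean $\vartheta a_j$. The law of $\langle u,Y\rangle$ is within $o(1)$ of that of $\sum_js_ja_j+\mathcal N(0,\tau^2)$. By the Lindeberg central limit theorem, $\langle u,Y\rangle/\sqrt{\lambda+\tau^2}$ converges weakly to $\mathcal N(0,1)$ under $P_0$ and to $\mathcal N(1,1)$ under $P_1$.

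Let the transcript contain the reader's random choices and, for each evaluation, the original index $j$ and the sign $s_j$. Let $D$ be the Kullback–Leibler divergence from the transcript law under $P_0$ to that under $P_1$. By data processing and the lower semicontinuity of the divergence under weak convergence,

$$\liminf D\ge\mathrm{KL}\big(\mathcal N(0,1),\mathcal N(1,1)\big)=\tfrac12 . \tag{10}$$

Under either law, each evaluation reveals a uniformly random index not yet seen, whichever position is chosen. Continue this sequence of indices after the reader stops. Let $A_k$ be the sum of $a_j^2$ over its first $k$ entries, and let $B$ be the number of evaluations. The sign of index $j$ contributes $-\frac12\ln(1-\vartheta^2a_j^2)$ to the divergence, so the chain rule gives

$$D\le(1+o(1))\,\frac{\vartheta^2}2\,\mathbb E_0A_B .$$

Fix $\eta\in(0,1]$. Moment generating functions for sampling without replacement are bounded by those for sampling with replacement (Hoeffding, 1963, Theorem 4). Hence $\mathbb E_0e^{\eta A_k}\le e^{\eta(1+\eta)k\lambda/N}$. Bounding the maximum of $N+1$ exponentials by their sum and using Jensen's inequality, we get

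$$\mathbb E_0\max_{0\le k\le N}\Big(A_k-(1+\eta)\frac{k\lambda}N\Big)\le\frac{\ln(2N)}\eta .$$

Since $\vartheta^2\lambda=1/q^*$ and $\vartheta^2\ln(2N)\to0$,

$$D\le(1+o(1))\,\frac{(1+\eta)\,\mathbb E_0B}{2Nq^*}+o(1).$$

Combining this with (10) and letting $\eta\to0$ gives $\liminf\mathbb E_0B/(Nq^*)\ge1$.

**Part 2.** Let the expected number of evaluations on the zero input be $rN$. Some position $i$ is evaluated with probability at most $r$. Let $\nu$ be the law of the output on the zero input, restricted to the event that position $i$ is not evaluated. Its mass is at least $1-r$.

Let $v$ range over the $2^k$ unit vectors whose first $k$ coordinates are $\pm1/\sqrt k$. The sets $E_v=\{y:y_jv_j\le0\text{ for all }j\le k\}$ cover $\mathbb R^d$. If we put $g_i=v$, the run is unchanged until position $i$ is evaluated, so the new output law dominates $\nu$. Thus

$$\nu(E_v)\le\mathcal N(v,\tau^2I)(E_v)+\beta=\Phi\Big(-\frac1{\tau\sqrt k}\Big)^k+\beta .$$

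The log-concavity of $\Phi$ gives $2\Phi(-y)\le e^{-y\sqrt{2/\pi}}$. Summing over $v$ yields $1-r\le e^{-\sqrt{2k/\pi}/\tau}+2^k\beta$. ∎

### A.3 Proof of Theorem 6.1

We first bound the privacy cost of a small, rarely applied change of covariance.

**Lemma A.1.** *Let $A,A'\succeq mI\succ0$ and $\|A-A'\|_F\le m\Delta$. For $p\in[0,1]$, let $Q=\mathcal N(0,A)$ and $P=(1-p)Q+p\,\mathcal N(0,A')$. If $\alpha>1$ and $(\alpha+2)\Delta\le\frac12$, then*

$$\max\Big\{\mathbb E_P\Big(\frac{dP}{dQ}\Big)^{\alpha-1},\ \mathbb E_Q\Big(\frac{dQ}{dP}\Big)^{\alpha-1}\Big\}\le1+4\alpha(\alpha-1)p^2\Delta^2 .$$

*Proof.* Let $d_j$ be the eigenvalues of $A'^{-1/2}(A-A')A'^{-1/2}$, so that $\sum_jd_j^2\le\Delta^2$. Under $Q$, the density ratio $Z=d\mathcal N(0,A')/dQ$ is distributed as $\prod_j\sqrt{1+d_j}\,e^{-d_j\xi_j^2/2}$, with independent standard normal $\xi_j$. Hence

$$K(s):=\ln\mathbb E_QZ^s=\frac12\sum_j\big[s\ln(1+d_j)-\ln(1+sd_j)\big].$$

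On the interval $[-1-\alpha,\alpha+2]$ we have $|sd_j|\le\frac12$, and so $0\le K''\le2\Delta^2$. Since $K(0)=K(1)=0$, there is $s_0\in[0,1]$ with $K'(s_0)=0$ and $K(s_0)\le0$. Every point of the interval is within $\alpha+2$ of $s_0$, so $|K'|\le\Delta$ and $K\le\frac14$ throughout it. It follows that $(e^K)''\le3e^{1/4}\Delta^2\le4\Delta^2$ there. Taking second differences,

$$\mathbb E_Q[(Z-1)^2Z^s]=e^{K(s+2)}-2e^{K(s+1)}+e^{K(s)}\le4\Delta^2\qquad\text{for }s\in[-1-\alpha,\alpha]. \tag{11}$$

The two quantities in the lemma equal $\mathbb E_Q(1+p(Z-1))^s$ for $s=\alpha$ and $s=1-\alpha$. In both cases $s(s-1)=\alpha(\alpha-1)$. Taylor's theorem, with an intermediate point between $1$ and $Z$, gives

$$(1+p(Z-1))^s\le1+sp(Z-1)+\tfrac12\alpha(\alpha-1)p^2(Z-1)^2(1+Z^{s-2}).$$

Take expectations, and use $\mathbb E_QZ=1$ and (11). ∎

*Proof of Theorem 6.1.* By (7), $q^2\tau^2\ge24\ell/\eta^3$, and $\ell\ge1$.

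**Reduction to an ideal step.** Except with probability $Ne^{-\ell}$, Lemma 5.1 gives

$$(1-\eta)\Gamma_q\preceq\hat\Gamma+\frac{\ell}{2\eta^2q^2}I\preceq\hat\Gamma+\eta\tau^2I\preceq(1-\eta)^2\Sigma .$$

We also have $\Sigma\succeq\tau^2I$. Conditionally on such a pilot batch, Theorem 4.2 applies with $\rho=1-\eta$ and $\sigma=q\tau$, and $\kappa\sigma^2\ge\ell$.

Call a step *ideal* if it draws the pilot batch and then outputs an exact sample from $\mathcal N(G,\Sigma)$. The real step is within total variation distance $4N^2e^{-\ell}\le\beta/T$ of the ideal one. The event $F=\{M\not\prec\Sigma\}$ has probability at most $2Ne^{-\ell}\le N^{-2}$.

**Mean and covariance.** Lemma 3.2 gives $\mathbb EY=G$ and $\operatorname{Cov}(\sum_iX_ig_i)=\mathbb EM$. By the law of total covariance,

$$\operatorname{Cov}(Y)=\mathbb EM+\mathbb E[\Sigma-\mathbf 1_{F^c}M]=\mathbb E\Sigma+\mathbb E[\mathbf 1_FM].$$

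Apply the third part of Lemma 5.1 with $r=q\tau^2/(1-q)$. Since $pr\ge\eta q^2\tau^2\ge24/\eta^2$, we get

$$\mathbb E[\hat\Gamma\vee\tau^2I]\preceq(1+\eta/9)(\Gamma_q\vee\tau^2I).$$

By (8) and (9), $\mathbb E\Sigma\preceq(1+4\eta)(\Gamma_q\vee\tau^2I)$.

For the other term, (5) gives $J(\gamma)\le\gamma^2$, since $\gamma\le\frac14$. By Lemma 3.2 and the inequality $y^2/2\le e^y-1$ for $y\ge0$,

$$\mathbb EV_i^2\le\frac{8qJ(\gamma)}{(\gamma q)^4}\le\frac{32}{\eta^2q^3}.$$

The Cauchy–Schwarz inequality now yields

$$\|\mathbb E[\mathbf 1_FM]\|\le\sum_i\sqrt{\Pr(F)\,\mathbb EV_i^2}\le\frac6{\eta q^2}\le\eta\tau^2 .$$

This proves the first part.

**Privacy.** An ideal step can be written as $U_t+U_t'$, where $U_t\sim\mathcal N(G,\tau^2I)$ and, given the pilot batch, $U_t'\sim\mathcal N(0,\Sigma-\tau^2I)$. The two are independent given the past. By post-processing, it suffices to analyse the run that releases both.

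Fix neighbours $x,x'$, in either order. The privacy loss of this run is $L=L_1+L_2$, where $L_1$ sums the conditional log-likelihood ratios of the $U_t$, and $L_2$ sums those of the $U_t'$.

Consider a hybrid run that draws each $U_t$ using $x'$ and each $U_t'$ using $x$. Then $L_1$ is the log-likelihood ratio between the run on $x$ and the hybrid run. These two runs are the outputs on $x$ and $x'$ of a single adaptive composition of $T$ Gaussian mechanisms, in which the $U_t'$ are generated by a fixed post-processing. Hence

$$\mathbb E_x(1-e^{\epsilon-L_1})_+\le\delta_\mu(\epsilon). \tag{12}$$

To bound $L_2$, fix the past outputs and the pilot memberships of the common records. With probability $1-p$ the additional record is outside the pilot batch, and $\Sigma$ is unchanged. Otherwise $\hat\Gamma$ changes by at most $1/(pq)$ in Frobenius norm. The map $A\mapsto A\vee\tau^2I$ is the Frobenius projection onto the convex set $\{A\succeq\tau^2I\}$, so it is $1$-Lipschitz. Thus $\Sigma$ changes by at most $(1-\eta)^{-2}/(pq)$, while $\Sigma-\tau^2I\succeq(1-\eta)^{-2}\eta\tau^2I$ always holds. We can therefore use Lemma A.1 with

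$$\Delta=\frac1{\eta^2q^2\tau^2}\le\frac\eta{24\ell},\qquad\alpha=1+\frac\ell{\sqrt\eta},$$

which satisfy $(\alpha+2)\Delta\le\frac12$.

Both quantities in Lemma A.1 are jointly convex in $(P,Q)$, so the bound survives averaging over the pilot memberships of the common records. Iterating over the steps gives

$$\mathbb E_xe^{(\alpha-1)L_2}\le\exp\big(4\alpha(\alpha-1)Tp^2\Delta^2\big).$$

Now $Tp^2\Delta^2=\mu^2\Delta$ and $\alpha\le2\ell/\sqrt\eta$. By Markov's inequality, except with probability $e^{-\ell}\le\beta$,

$$L_2\le4\alpha\mu^2\Delta+\frac\ell{\alpha-1}\le(1+\mu^2)\sqrt\eta .$$

Together with (2) and (12), this shows that the ideal run has $\mathrm{AO}(\bar\epsilon)\le\delta_\mu(\epsilon)+\beta$. Lemma 2.1 transfers the bound to the real run at an additional cost of $(1+e^{\bar\epsilon})\beta$. ∎

### A.4 Proof of Theorem 6.3

Write $Y_u=\langle u,Y\rangle$. We may assume that all the variances below are finite.

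**The subsampling term.** Let $a_i=\langle u,g_i\rangle$ and $\lambda_u=\sum_ia_i^2$, which we may take to be positive. Give the gradients independent uniform signs $s_i$. Put $m=\sum_is_ia_i$ and $m_{\mathcal B}=\sum_{i\in\mathcal B}s_ia_i$, and let $\bar v$ be the variance of $Y_u$ given the signs, averaged over the signs.

Unbiasedness gives $\mathbb E[Y_um]=\lambda_u$ and $\mathbb EY_u^2=\lambda_u+\bar v$. Given $\mathcal B$, the signs outside $\mathcal B$ are independent of $Y_u$. Therefore

$$\lambda_u^2=\big(\mathbb E[Y_um_{\mathcal B}]\big)^2\le\mathbb EY_u^2\cdot\mathbb Em_{\mathcal B}^2=(\lambda_u+\bar v)\,q\lambda_u .$$

So $\bar v\ge\frac{1-q}q\lambda_u=u^\top\Gamma_qu$, and some choice of signs has at least this variance.

**The privacy term.** Let $f$ and $f'$ be the densities of $Y_u$, with respect to a common measure, before and after adding the gradient $u$. Let $v$ and $v'$ be their variances, and let $\mathcal A=\int\sqrt{ff'}$. For $y,z\ge0$, direct integration gives

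$$\sqrt{yz}=\frac14\int_0^\infty e^{-\epsilon/2}\big[\min(y,e^\epsilon z)+\min(z,e^\epsilon y)\big]\,d\epsilon .$$

Applying this to the densities of $T$ independent repetitions and using (2), we obtain

$$\mathcal A^T\ge\frac12\int_0^\infty e^{-\epsilon/2}\big(1-\mathrm{AO}(\epsilon)\big)\,d\epsilon .$$

The same identity for the pair $\mathcal N(0,1)$, $\mathcal N(\mu,1)$ shows that the right side equals $e^{-\mu^2/8}$ when $\mathrm{AO}$ is replaced by $\delta_\mu$. By Fatou's lemma, $\liminf\mathcal A^T\ge e^{-\mu^2/8}$. Hence

$$1-\mathcal A\le-\ln\mathcal A\le\frac{1+o(1)}{8\tau^2}.$$

The two means differ by $1$. With $\bar m$ their midpoint, the Cauchy–Schwarz inequality gives

$$1=\Big(\int(y-\bar m)(f'-f)\Big)^2\le\int\big(\sqrt{f'}-\sqrt f\big)^2\cdot2\int(y-\bar m)^2(f+f')=4(1-\mathcal A)\Big(v+v'+\frac12\Big).$$

Thus $v+v'+\frac12\ge(2-o(1))\tau^2$. Since $\tau\to\infty$, it follows that $\max\{v,v'\}\ge(1-o(1))\tau^2$. ∎
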